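# Total Conditioning for Causal Structure Learning with Feedback and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

Technical Report

**Abstract.** The Total Conditioning (TC) algorithm of Pellet and Elisseeff recovers the Markov equivalence class of a Gaussian model that has neither cycles nor hidden common causes. We present TC$_{fb}$, which determines the class of any faithful linear structural equation model, with arbitrary feedback and correlated disturbances. On $d$ variables it needs $d^{O(1)}2^{w}$ time and conditional independence tests, where $w$ is a width that need not be known in advance. The width is at most the size of the largest Markov blanket, and it can be constant in networks with hubs and long cycles. On acyclic models it exceeds the exponent $\alpha$ stated for TC by at most 2. We show that the factor $2^w$ is optimal in the worst case, and that no function of $\alpha$ alone can replace it once feedback is allowed.

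## 1 Introduction

Linear structural equation models (SEMs) are often written for systems, such as markets or regulatory networks, whose variables act on each other and share unmeasured causes. Efficient structure learning algorithms usually exclude at least one of these features. The TC algorithm (Pellet and Elisseeff, 2007) excludes both. It reads the moral graph off the inverse correlation matrix and then searches its triangles for colliders. Theorem A.5 of that report states that TC returns the correct equivalence class when the distribution is Gaussian and has a directed acyclic graph (DAG) as a perfect map.

The acyclic case has since been refined. MARVEL (Mokhtarian *et al.*, 2021) uses $O(d^2+d\Delta^2 2^{\Delta})$ tests for in-degree $\Delta$, and Akbari *et al.* (2021) extend it to hidden and selection variables. Franquesa Monés *et al.* (2026) use $d^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph.

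Less is known with feedback. CCD (Richardson, 1996) identifies the equivalence class if there are no confounders, and is polynomial for bounded degree. CCI (Strobl, 2019) allows confounders, but its output need not identify the class (Claassen and Mooij, 2023). FCI is complete for cyclic graphs under $\sigma$-separation (Mooij and Claassen, 2020), a criterion that misses some independencies of linear models. The SAT-based procedure of Hyttinen *et al.* (2013) determines all *d*-separations with both cycles and confounders. Apart from pruning heuristics it tests by brute force, and its authors pose the reduction of the number of tests as an open challenge.

This report answers that challenge for a single observational dataset. **For every mixed graph, TC$_{fb}$ determines all *d*-separations using $d^{O(1)}2^w$ tests and time** (Theorem A.7), where $w$ is the width of Definition 3.1. We know of no published complete method for this class with a guarantee better than exponential in $d$. On a DAG, we obtain the conclusion of the TC theorem with the same exponential factor, without being told that the graph is a DAG.

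Section 2 fixes the setting, and section 3 describes the algorithm. Section 4 gives lower bounds, and sections 5 and 6 discuss the results. The proofs are in the appendices.

## 2 Background

### 2.1 Causal Models and Their Graphs

A linear SEM on a set $V$ of $d$ variables is a system $\mathbf x=B\mathbf x+\mathbf u$, where $B$ has zero diagonal, $I-B$ is invertible, and $\mathbf u$ has a positive definite covariance matrix $\Omega$. Its graph has an arc $y\to x$ when $B_{xy}\neq0$. It has an edge $x\leftrightarrow y$, standing for hidden common causes, when $x\ne y$ and $\Omega_{xy}\ne0$. Our proofs also cover the undirected edges used to represent selection bias (Richardson and Spirtes, 2002).

**Definition 2.1 (Mixed graph)** *A* mixed graph *$G$ has edges $\to$, $\leftrightarrow$ and $-$ between distinct nodes, possibly several per pair, with no arrowhead at an endpoint of an undirected edge. A node $u$ is a* parent *of $v$ if $u\to v$ or $u-v$. The set $\mathrm{An}(W)$ is the smallest superset of $W$ closed under taking parents, and $W$ is* ancestral *if $\mathrm{An}(W)=W$.*

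Cycles and strong components always refer to the parent relation, so an undirected edge counts as a cycle.

**Definition 2.2 (*d*-separation)** *An interior occurrence of a node on a walk is a* collider *if both adjoining edges have arrowheads there. A walk is* open *given $S$ if its colliders are in $S$ and its other interior nodes are not. Nodes $x,y\notin S$ are* d-separated *by $S$ if no open walk joins them. Graphs with the same* d-*separations are* Markov equivalent.

A *collider path* is a path whose interior nodes are all colliders. A single edge qualifies.

### 2.2 Partial Correlation as a Test

In a linear SEM, *d*-separation of $x,y$ by $S$ implies $\rho_{xy\cdot S}=0$ (Spirtes *et al.*, 1998; Koster, 1999). This is a property of the covariance matrix and does not require Gaussian disturbances. As for TC, we assume that $G$ is a *perfect map*, meaning that the converse also holds. A *test* is then a query asking whether $S$ *d*-separates $x$ and $y$.

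**Definition 2.3 (Total conditioning graph)** *For $W\subseteq V$, the undirected graph $M_W$ on $W$ joins $x$ and $y$ when they are not* d-*separated by $W\setminus\{x,y\}$. We write $M=M_V$.*

Computing $M_W$ takes fewer than $d^2$ tests, or one matrix inversion. The neighbors of a node in $M$ form its Markov blanket.

For an undirected graph $H$ and a set $W$ of its nodes, $H[W]$ is the induced subgraph. The *torso* $H\langle W\rangle$ joins two nodes of $W$ when $H$ has a path between them with no interior node in $W$. For $W\subseteq W'$,
$$H\langle W'\rangle\langle W\rangle=H\langle W\rangle. \tag{1}$$
For nonadjacent $x,y$, a *cut* is a set of other nodes meeting every path between them, and $\mathrm{cut}_H(x,y)$ is the least size of a cut.

### 2.3 TC Algorithm

For an edge $xy$ of $M$, let $\mathrm{Tri}(x,y)$ be the set of common neighbors of $x$ and $y$ in $M$. Let $\tau$ be the largest size of such a set, or 0 if $M$ has no edge. TC computes $M$, searches the subsets of each $\mathrm{Tri}(x,y)$ for a separator, and orients the result into a completed partially directed acyclic graph (CPDAG). Its stated cost is $O(d^3+d^22^\alpha)$ with $\alpha=\tau-1$. That figure does not charge for the inner loop of the search, over possible descendants of colliders. Our bounds count all operations.

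## 3 Total Conditioning with Feedback

We first define the quantity that governs the cost, and then give the algorithm.

### 3.1 Width

**Definition 3.1 (Width)** *A node $x$ of an ancestral set $A$ is* terminal *in $A$ if every $v\in A$ with $x\in\mathrm{An}(v)$ satisfies $v\in\mathrm{An}(x)$. Let $\sigma$ be the maximum of $\mathrm{cut}_{M_A}(x,y)$ over ancestral sets $A$, nodes $x$ terminal in $A$, and other nodes $y\in A$ not adjacent to $x$ in $M_A$. An empty maximum is 0. The* width *of $G$ is $w=\max(\tau,\sigma)$.*

Let $\kappa$ be the largest number of internally disjoint paths between two nodes of $M$; it is at most the size of the largest Markov blanket. Let $\beta$ be the largest blanket size of a node on a cycle, or 0 if there is no cycle. Lemma A.6 shows that
$$w\le\kappa\qquad\text{and}\qquad w\le\max(\alpha+2,\beta). \tag{2}$$
Thus $w\le\alpha+2$ for all acyclic models, confounded or not. As a cyclic example, take a long directed cycle whose nodes share one outside parent. Its degree is $d-1$, while its width is at most 3.

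### 3.2 TC$_{fb}$ Algorithm

The algorithm maintains a directed graph $R$ of candidate parent relations, which always includes the true ones. It has three steps.

1. Compute $M$, and put both orientations of each edge in $R$.
2. Delete arcs of $R$ until candidate ancestors can stand in for true ancestors in every *d*-separation query.
3. For each edge of $M$, record which subsets of its triangle nodes bring it into existence.

The next definition makes the goal of Step 2 precise.

**Definition 3.2 (Closure and defect)** *The* closure *$\mathrm{cl}(W)$ consists of $W$ and all nodes with a directed path to $W$ in $R$. A set is* closed *if it equals its closure. A set $W$ is* defective *if $M_W\ne M_{\mathrm{cl}(W)}\langle W\rangle$. The graph $R$ is* exact *if no set is defective. It is* clean *if, for each arc $u\to v$ of $R$, $uv$ is an edge of $M_{\mathrm{cl}(v)}$.*

Two total conditionings decide whether a set is defective, and any defective set lets us delete an arc. The difficulty is to find one among the $2^d$ sets. We examine only the following family, which depends on $R$ and on an integer level $k$.

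**Definition 3.3 (Probes)** *A pair $x,y$ that is nonadjacent in $M_U$, where $U=\mathrm{cl}(\{x,y\})$, is* light *if $\mathrm{cut}_{M_U}(x,y)\le k$, and* heavy *otherwise. Let $H(U)$ be the union of the heavy pairs with closure $U$. The* probes *are the following sets.*

- **(P1)** *For each light pair $x,y$, fix a minimum cut $T$ in $M_{\mathrm{cl}(\{x,y\})}$. Take $\{x,y\}\cup S$ for every $S\subseteq T$.*
- **(P2)** *For each edge $xy$ of $M$ and each $Z\subseteq\mathrm{Tri}(x,y)$, let $Z^+=Z\cup\{x,y\}$ and $U=\mathrm{cl}(Z^+)$. Take $U$ minus those components of $M_U-Z^+$ that contain a common neighbor of $x$ and $y$ in $M_U$.*
- **(P3)** *For each clique $Q$ of $M$, possibly empty, and all nodes $x,y$, possibly equal, let $U=\mathrm{cl}(Q\cup\{x,y\})$. For each $F\in\{Q,\ Q\cup H(U)\}$ and each $u\in U\setminus F$, take $U$ minus the nodes reachable from $u$ in $R$ within $U\setminus F$, including $u$.*

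Pseudocode is given in Algorithms 1 and 2. All choices follow a fixed order.

**Algorithm 1** Total Conditioning with Feedback

```
/* Step 1: Total conditioning */
M ← M_V;  R ← both orientations of each edge of M;  k ← 0
/* Step 2: Arc removal */
loop
    if some arc u → v of R is not an edge of M_cl(v) then delete it
    else if some probe W is defective then REPAIR(W)
    else if some pair is heavy then k ← k + 1
    else exit loop
end loop
/* Step 3: Collider table */
for each edge xy of M and each Z ⊆ Tri(x,y) do
    b(x,y,Z) ← 1 if xy is an edge of M_cl(Z ∪ {x,y}), else 0
return (M, R, b)
```

**Algorithm 2** REPAIR(W), for a defective set W

```
loop
    choose u ∉ W with an arc of R into W;  W' ← W ∪ {u}
    if M_W ≠ M_W'⟨W⟩ then delete all arcs from u into W and return
    W ← W'
end loop
```

The output answers any *d*-separation query without further tests. Given $x,y,S$, let $U=\mathrm{cl}(S\cup\{x,y\})$. Keep each edge $pq$ of $M[U]$ for which $b(p,q,U\cap\mathrm{Tri}(p,q))=1$. Report *d*-separation if $S$ is a cut between $x$ and $y$ in the resulting graph. We call this the *reading rule*.

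Step 2 has at most $d^2$ rounds, each with $O(d^52^\tau+d^22^k)$ probes, and $k$ never exceeds $\sigma$. The total is $O(d^92^w)$ tests. Appendix A proves this bound and the correctness of the reading rule, and shows how to obtain the CPDAG when there is one.

### 3.3 Significance Tests

With $n$ independent samples and finite fourth moments, each sample partial correlation has error $O_P(n^{-1/2})$. Declare it zero when its absolute value is below $n^{-1/4}$. For a fixed SEM there are finitely many possible tests, so all are correct with probability tending to one. TC$_{fb}$ is therefore consistent in the same pointwise sense as TC.

## 4 Worst-Case Results

Call a deterministic algorithm *complete* for a class of graphs if it sees the data only through tests and gives different outputs for nonequivalent members of the class. Two families of networks limit what complete algorithms can achieve.

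- **Cliques.** For any $w\le d-2$, DAGs of width at most $w$ require at least $2^w$ tests (Proposition B.1). The base 2 in our bound cannot be lowered.
- **Clusters and rings.** For each $r\ge4$, there are directed graphs on $2r^3-r^2$ nodes, with in-degree at most 3, $\tau\le3$ and $w\le2r+2$, that require $2^r-2$ tests (Proposition B.2).

The second family forces $2^{\Omega(d^{1/3})}$ tests although $\alpha\le2$. With feedback, no bound of the form $f(\alpha)d^{O(1)}$ or $f(\Delta)d^{O(1)}$ is possible, and an exponential dependence on $\sigma$ is necessary.

## 5 Discussion

Several ingredients come from earlier work. Total conditioning and the search over triangles are due to Pellet and Elisseeff (2007). Lemma A.1 is the standard moralization criterion (Lauritzen *et al.*, 1990; Richardson, 2003), which we prove in the form needed here. Algorithm 2 rests on the known rule that a variable whose addition destroys an independence is not an ancestor of the variables involved (see Claassen and Heskes, 2011). Learning ancestral sets to save tests is the strategy of Shiragur *et al.* (2024) and Franquesa Monés *et al.* (2026) for DAGs. Korhonen *et al.* (2024) identified the role of $\kappa$ for undirected models. The new ingredient is Lemma A.4, which shows that a small family of probes exposes a defect whenever one exists.

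The result has limits. If acyclicity is promised, MARVEL and the algorithm of Franquesa Monés *et al.* can be much faster, and we do not improve their bounds under that promise. Our polynomial factor is large, and we report no experiments. The output determines the equivalence class, but we do not claim an efficient construction of a cyclic member, nor that $R$ displays every orientation common to the class.

## 6 Conclusion

Total conditioning identifies the Markov equivalence class of a faithful linear SEM without acyclicity, causal sufficiency or Gaussianity. Up to a polynomial factor, the worst-case cost at width $w$ is exactly $2^w$, and on acyclic models the exponent is that of TC. Lowering the polynomial factor and obtaining finite-sample guarantees remain open.

## A Appendix: Correctness Proofs

Throughout, $G$ is a mixed graph and the tests report its *d*-separations.

**Lemma A.1**

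*(i) If $A$ is ancestral, $xy$ is an edge of $M_A$ if and only if a collider path inside $A$ joins $x$ and $y$.*

*(ii) If $W\subseteq W'\subseteq\mathrm{An}(W)$, then $M_W=M_{W'}\langle W\rangle$.*

*Proof.* Consider a walk from $x$ to $y$ that is open given $S$. We may assume that $x$ and $y$ occur only as its ends. From any noncollider, follow the walk along an edge with a tail at that node. Each node is then a parent of the next until a collider or an end is reached; here we use that endpoints of undirected edges carry no arrowheads. So the walk lies in $\mathrm{An}(S\cup\{x,y\})$.

(i) An open walk given $A\setminus\{x,y\}$ thus lies in $A$, and all its interior nodes are colliders. Deleting closed subwalks leaves a collider path. Conversely, a collider path inside $A$ is open given $A\setminus\{x,y\}$.

(ii) By (1), it suffices to treat $W'=A=\mathrm{An}(W)$. Let $x,y\in W$ and $S=W\setminus\{x,y\}$. On an open walk, list the ends and the noncolliders in order. Consecutive entries are equal or adjacent in $M_A$, and the interior entries lie outside $W$. Hence $M_W\subseteq M_A\langle W\rangle$.

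Conversely, take a path of $M_A$ from $x$ to $y$ with interior outside $W$, and expand its edges into collider paths. The resulting walk has its noncolliders outside $W$ and its colliders in $A$. For each collider, choose a shortest directed path to $W$, possibly of length zero.

If some chosen path ends in $x$, take the last collider with this property and replace the walk up to it by the reverse of that path. If a remaining collider has a chosen path ending in $y$, take the first one and replace the rest of the walk by that path. The chosen paths of the colliders still left end in $S$. Traversing each of them there and back gives an open walk. □

We use three consequences of (i) without further mention:

- $M_A\subseteq M_{A'}$ for ancestral sets $A\subseteq A'$.
- Each node of an ancestral set $A$ is adjacent in $M_A$ to its parents.
- The nodes of a collider path inside an ancestral set $A$ form a clique of $M_A$.

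**Lemma A.2** *Algorithm 2 deletes at least one arc, using $O(d^3)$ tests. At all times, $R$ contains $u\to v$ whenever $u$ is a parent of $v$.*

*Proof.* If Algorithm 2 reached the closure without finding an inequality, (1) would show that its input was not defective. When it finds one, Lemma A.1(ii) gives $u\notin\mathrm{An}(W)$, so no parent relation is deleted. Parent relations are present after Step 1. The first branch of Step 2 preserves them, since adjacent nodes of $G$ are never *d*-separated. □

Hence closed sets are ancestral, and $\mathrm{cl}(\mathrm{An}(W))=\mathrm{cl}(W)$.

**Lemma A.3** *If $R$ is not exact, some ancestral set is defective. Moreover, let $A$ be ancestral and $U=\mathrm{cl}(A)$.*

*(i) If $A$ is defective, some component of $M_U-A$ has two neighbors that are nonadjacent in $M_A$.*

*(ii) If $A$ is not defective, $x$ is terminal in $A$, and $y\in A\setminus\{x\}$ is not adjacent to $x$ in $M_U$, then $\mathrm{cut}_{M_U}(x,y)\le\sigma$.*

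*Proof.* If $\mathrm{An}(W)$ is not defective, then neither is $W$, by Lemma A.1(ii) and (1).

(i) Since $M_A\subseteq M_U[A]\subseteq M_U\langle A\rangle$, some edge $xy$ of the torso is missing from $M_A$. If $xy$ is not an edge of $M_U$, it comes from a path through one component. Otherwise, a collider path inside $U$ joins $x$ and $y$. That path has a node outside $A$, which is adjacent to both.

(ii) As $M_A=M_U\langle A\rangle$, the nodes of $A$ on any path of $M_U$ from $x$ to $y$ form a path of $M_A$. Every cut in $M_A$ is therefore a cut in $M_U$. □

**Lemma A.4** *Suppose that $R$ is clean but not exact. If no pair is heavy, or if $k\ge\sigma$, then some probe is defective.*

*Proof.* Choose $U$ minimal among the closures of defective ancestral sets. Choose $A$ maximal among the defective ancestral sets with closure $U$. Then:

- **(min)** every defective ancestral subset of $U$ has closure $U$;
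- **(max)** every ancestral $A'$ with $A\subsetneq A'\subseteq U$ has closure $U$ and is not defective.

For a component $K$ of $M_U-A$, let $N(K)\subseteq A$ be its set of neighbors in $M_U$. Let $\partial K$ be the set of nodes of $A$ that receive an arc of $R$ from $K$.

By cleanness, arcs of $R$ inside $U$ are edges of $M_U$. Each node of $K$ has a directed path to $A$ in $R$. This path stays in $U$, so its first node outside $K$ lies in $\partial K$. Thus
$$\partial K\subseteq N(K),\qquad K\subseteq\mathrm{cl}(\partial K). \tag{3}$$
Also, the union of $A$ with any collection of components is ancestral.

**Case 1: every $N(K)$ is a clique of $M_U$.** By Lemma A.3(i), some $x,y\in A$ are adjacent in $M_U$ but not in $M_A$. Put $Z=A\cap\mathrm{Tri}(x,y)$ and $Z^+=Z\cup\{x,y\}$.

Call a component *relevant* if it contains a common neighbor of $x$ and $y$ in $M_U$. For a relevant $K$, the clique $N(K)$ contains $x$ and $y$, so $N(K)\subseteq Z^+$. Hence $K$ is also a component of $M_U-Z^+$, and $K\subseteq\mathrm{cl}(Z^+)$ by (3).

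Every common neighbor of $x$ and $y$ in $M_U$ lies in $Z$ or in a relevant component. A collider path inside $U$ from $x$ to $y$ therefore lies in $\mathrm{cl}(Z^+)$. But $xy$ is not an edge of $M_{\mathrm{An}(Z^+)}\subseteq M_A$. So $\mathrm{An}(Z^+)$ is defective, and (min) gives $\mathrm{cl}(Z^+)=U$.

The probe $W$ of type (P2) for $x,y,Z$ is thus $U$ minus the relevant components. It is ancestral and contains $A$, so its closure is $U$. A collider path from $x$ to $y$ inside $W$ would have its interior in $Z\subseteq A$, which is impossible. Hence $W$ is defective.

**Case 2: some $N(K)$ contains nodes $x_0,y_0$ that are nonadjacent in $M_U$.** Then $U\setminus K$ is ancestral and defective, so $A=U\setminus K$ by (max). We first establish three facts.

*(a) Some $u\in K$ reaches every node of $K$ by a chain of parent relations inside $K$.*

Let $C$ be a strong component of $G[K]$ with no parent in $K\setminus C$. Then $A\cup C$ is ancestral, and (max) and (1) give $M_{A\cup C}\langle A\rangle=M_U\langle A\rangle$. So $M_{A\cup C}\subseteq M_U$ has a path from $x_0$ to $y_0$ with interior in $C$.

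If there were a second such component $C'$, this path would make $x_0y_0$ an edge of $M_U\langle A\cup C'\rangle=M_{A\cup C'}\subseteq M_U$, a contradiction. So $C$ is unique, and any $u\in C$ will do.

*(b) Let $Q\subseteq A$. If two nodes of $Q$ are nonadjacent in $M_A$, and each has a neighbor in $K$ in the graph $M_{\mathrm{cl}(Q)}$, then $\mathrm{cl}(Q)=U$.*

By (a), and because $\mathrm{cl}(Q)$ is ancestral, $K\cap\mathrm{cl}(Q)$ is connected in $M_{\mathrm{cl}(Q)}$. It is disjoint from $\mathrm{An}(Q)\subseteq A$. The two nodes are therefore adjacent in $M_{\mathrm{cl}(Q)}\langle\mathrm{An}(Q)\rangle$ but not in $M_{\mathrm{An}(Q)}$. Now apply (min).

*(c) If $\partial K\subseteq F\subseteq A$, the set reachable from $u$ in $R$ within $U\setminus F$ is $K$.*

It contains $K$ by (a), and no arc leads from $K$ to $A\setminus F$.

By (c), the defective set $A$ is itself a probe once (P3) offers this $U$ with such an $F$. Note that, by cleanness, each $x\in\partial K$ has a neighbor in $K$ in $M_{\mathrm{cl}(x)}$.

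**Case 2a: $\partial K$ is a clique of $M_A$.** Let $Q\supseteq\partial K$ be maximal among the cliques of $M_A$ all of whose nodes have a neighbor in $K$ in $M_{\mathrm{cl}(Q)}$. Since $N(K)$ is not a clique, it is not contained in $Q$. So some collider path inside $U$ runs from $K$ to $A\setminus Q$.

Take a shortest such path, ending in $x$. Its interior lies in $Q$, so by (3) the whole path lies in $\mathrm{cl}(Q\cup\{x\})$. Every node of $Q\cup\{x\}$ thus has a neighbor in $K$ in $M_{\mathrm{cl}(Q\cup\{x\})}$. By maximality, $Q\cup\{x\}$ is not a clique of $M_A$, and (b) gives $\mathrm{cl}(Q\cup\{x\})=U$. Then (P3) with $y=x$ and $F=Q$ yields $A$.

**Case 2b: some $x,y\in\partial K$ are nonadjacent in $M_A$.** By (b), every such pair has closure $U$. If $\partial K$ is a clique of $M_U$, then (P3) with $Q=F=\partial K$ yields $A$. Otherwise, consider the pairs in $\partial K$ that are nonadjacent in $M_U$. Each has closure $U$, and so is light or heavy.

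Suppose one of them, say $x,y$, is light, and let $T$ be its cut in (P1). Consider the probe $W=\{x,y\}\cup(T\cap A)$, whose closure is $U$. The set $T\cap A$ meets every path from $x$ to $y$ in $M_{\mathrm{An}(W)}\subseteq M_U[A]$. By Lemma A.1(ii), $xy$ is not an edge of $M_W$. It is an edge of $M_U\langle W\rangle$, through $K$. So $W$ is defective.

Suppose instead that all these pairs are heavy. Then $k\ge\sigma$ by hypothesis, and $Q=\partial K\setminus H(U)$ is a clique of $M_U$. Thus (P3) with $Q,x,y$ and $F=Q\cup H(U)$ yields $A$, provided that $H(U)\cap K=\emptyset$.

To verify this, let $p\in K$ and $q\in U$ be nonadjacent in $M_U$, and put $A'=A\cup\mathrm{An}(\{p,q\})$. No node of $K$ is an ancestor of a node of $A$. Hence, if $p\in\mathrm{An}(q)$ and $q\notin\mathrm{An}(p)$, then $q$ lies in $K$ and is terminal in $A'$. In all other cases, $p$ is terminal in $A'$. By (max) and Lemma A.3(ii), $\mathrm{cut}_{M_U}(p,q)\le\sigma\le k$. So $p$ belongs to no heavy pair with closure $U$. □

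**Corollary A.5** *Step 2 ends after at most $d^2$ rounds, with $R$ exact. The level $k$ never exceeds $\sigma$.*

*Proof.* Suppose that $k=\sigma$, $R$ is clean, and no probe is defective. By Lemma A.4, $R$ is exact. Of any two nodes $x,y$, one is terminal in $\mathrm{An}(\{x,y\})$. So no pair is heavy, by Lemma A.3(ii), and $k$ is not increased.

Every round but the last deletes one of at most $d(d-1)$ arcs or increases $k$, and $\sigma<d$. In the last round, $R$ is clean, no probe is defective and no pair is heavy. Lemma A.4 shows that $R$ is exact. □

**Lemma A.6** *The bounds (2) hold.*

*Proof.* Common neighbors give disjoint paths, so $\tau\le\kappa$. Since $M_A\subseteq M$ for ancestral $A$, Menger's theorem gives $\sigma\le\kappa$.

Now let $x$ be terminal in $A$. Its neighbors in $M_A$ cut it off from every nonneighbor. If $x$ is on a cycle, there are at most $\beta$ of them. Otherwise, $x$ is a parent of no node in $A$, so all its edges inside $A$ have arrowheads at $x$. Two collider paths from $x$ then concatenate to a walk whose interior nodes are all colliders. Hence $x$ and its neighbors in $M_A$ form a clique, and there are at most $\tau+1=\alpha+2$ neighbors. □

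**Theorem A.7** *Let $G$ be any mixed graph on $d$ nodes, of width $w$. Given only tests, TC$_{fb}$ halts after $O(d^92^w)$ tests and $d^{O(1)}2^w$ other operations. Its output has the following properties.*

*(i) The reading rule decides every* d-*separation statement of $G$ in polynomial time. Two graphs give the same output if and only if they are Markov equivalent.*

*(ii) $R$ contains every parent relation of every graph equivalent to $G$.*

*(iii) If $G$ is equivalent to an acyclic mixed graph, the cost is $d^{O(1)}2^\alpha$. If $G$ is equivalent to a DAG, its CPDAG is obtained from the output in polynomial time.*

*In particular, this holds for tests of zero partial correlation in every linear SEM whose graph is a perfect map.*

*Proof.* A clique with at least two nodes consists of an edge $xy$ and a subset of $\mathrm{Tri}(x,y)$. So $M$ has $O(d^22^\tau)$ cliques, which can be listed in this way. By Corollary A.5, each round has $O(d^52^w)$ probes. Closures, components and minimum cuts take polynomial time. Classifying all pairs takes $O(d^4)$ tests per round, and building and checking a probe takes $O(d^2)$ more. There are at most $d^2$ rounds, and Steps 1 and 3 use $O(d^22^\tau)$ tests. This gives the stated cost.

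(i) Let $U$ be closed, let $pq$ be an edge of $M[U]$, and put $Z=U\cap\mathrm{Tri}(p,q)$. Every collider path from $p$ to $q$ inside $U$ has its interior in $Z$, and $\mathrm{cl}(Z\cup\{p,q\})\subseteq U$. By Lemma A.1(i), $pq$ is an edge of $M_U$ if and only if $b(p,q,Z)=1$. Since $M_U\subseteq M[U]$, the reading rule constructs $M_U$.

For $W=S\cup\{x,y\}$ and $U=\mathrm{cl}(W)$, exactness gives $M_W=M_U\langle W\rangle$. Hence $S$ *d*-separates $x$ and $y$ if and only if it is a cut between them in $M_U$. Equal outputs therefore imply equivalence. Conversely, equivalent graphs produce identical runs.

(ii) Apply Lemma A.2 to each equivalent graph.

(iii) Since equivalent graphs produce identical runs, we may take $G$ to be acyclic. The cost then follows from Lemma A.6.

Now let $G$ be a DAG, and put $A=\mathrm{An}(\{x,y\})$ and $U=\mathrm{cl}(\{x,y\})$. If $x$ and $y$ are adjacent in $G$, they are adjacent in $M_U$. If not, they are nonadjacent in $M_A$, because $A$ contains no common child. By exactness, they are then nonadjacent in $M_U$. So the skeleton consists of the edges with $b(x,y,\emptyset)=1$.

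For nonadjacent $x,y$, the set $U$ consequently contains no common child, while it contains every parent of $x$ or $y$. A common neighbor therefore forms a V-structure exactly when it lies outside $U$. The rules of Meek (1995) turn the skeleton and V-structures of a DAG into its CPDAG in polynomial time. □

## B Appendix: Lower Bounds

The first argument is of a familiar kind (cf. Mokhtarian *et al.*, 2021; Franquesa Monés *et al.*, 2026). We include it to check the width.

**Proposition B.1** *Let $0\le w\le d-2$. An algorithm that is complete for DAGs of width at most $w$ needs at least $\binom{w+2}{2}2^w$ tests in the worst case.*

*Proof.* Take a complete DAG on $w+2$ nodes, and leave all other nodes isolated. For $x,y,S$ within the clique, form an alternative DAG by ordering the clique as $S,x,y$, followed by the remaining nodes, and omitting only the arc $x\to y$. All these graphs have width at most $w$.

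Within the clique, the alternative has exactly one *d*-separation, that of $x,y$ by $S$. A test therefore distinguishes at most one alternative from the complete DAG, and every alternative must be distinguished. □

**Proposition B.2** *Let $r\ge4$ and $d=2r^3-r^2$. An algorithm that is complete for directed graphs with in-degree at most 3, $\tau\le3$ and $w\le2r+2$ needs at least $2^r-2$ tests in the worst case.*

*Proof.* For $i\in\mathbb Z_r$, *cluster* $i$ is a directed cycle of $r$ *hubs*, with arcs $g_{i,j-1}\to g_{i,j}$ for $j\in\mathbb Z_r$. For each pair of distinct indices, *ring* $\{i,j\}$ is a directed cycle of length $4r$. Match every second node of this ring with one of the $2r$ hubs of clusters $i$ and $j$, and draw an arc from each hub to its match.

For each ordered pair $i\ne j$, let $t_{ij}$ be the match of $g_{i,j}$ in ring $\{i,j\}$, and add the arc $g_{i,j-1}\to t_{ij}$. For $I\subsetneq\mathbb Z_r$, the graph $G_I$ also has the return arcs $t_{ij}\to g_{i,j}$, except when $i\in I$ and $j\notin I$.

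*Parameters.* In-degrees are at most 3. Return arcs create no new edges of $M$, so $M$ is the same for all $I$. In $M$, ring nodes have degree at most 4 and hubs have degree at most $2r+2$. Two adjacent hubs have at most two common neighbors, namely some $t_{ij}$ and its predecessor in the ring. So $\tau\le3$ and $w\le2r+2$.

*Independencies.* The graph $G_\emptyset$ is strongly connected, so its total conditioning graph on $W$ is $M\langle W\rangle$.

For $I\neq\emptyset$, let $A_I$ consist of the clusters in $I$ and the rings with both indices in $I$. The strong components of $G_I$ are $A_I$ and its complement, and the arcs between them leave $A_I$. Two nodes of $A_I$ with a common child outside it are consecutive hubs, so $M_{A_I}=M[A_I]$. By Lemma A.1, the total conditioning graph of $G_I$ on $W$ is $M[A_I]\langle W\rangle$ if $W\subseteq A_I$, and $M\langle W\rangle$ otherwise.

Two nonconsecutive hubs of a cluster in $I$ are adjacent in $M\langle A_I\rangle$ but not in $M[A_I]$. Hence $G_I$ is not equivalent to $G_\emptyset$.

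*Counting.* Suppose that a test with $W=S\cup\{x,y\}$ distinguishes $G_I$ from $G_\emptyset$. Then $W\subseteq A_I$. Let $J\subseteq I$ be the set of indices of the clusters and rings that meet $W$.

Assume there is an $\ell\in I\setminus J$. Cluster $\ell$ and the rings $\{i,\ell\}$ with $i\in I\setminus\{\ell\}$ form a connected subset of $A_I\setminus W$. Every hub of $A_I$ lies in this subset or has a neighbor in it. Paths of $M$ leave and reenter $A_I$ only at hubs, so every excursion can be rerouted through this subset. Then $M[A_I]\langle W\rangle=M\langle W\rangle$, a contradiction.

Thus $I=J$, and each test distinguishes at most one $G_I$ from $G_\emptyset$. There are $2^r-2$ of them. □
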